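# How Many Steps of Iterated Dominance Can Adaptive Players Carry Out?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logit learners who observe foregone payoffs and put a constant, player-specific weight on their latest observation. We ask how many steps of iterated elimination of dominated strategies their long-run play is guaranteed to respect. Suppose that switching from an eliminated strategy to the strategy dominating it gains at least 1 if the earlier steps are respected, and loses at most $L$ otherwise. Let $\rho^*>1$ solve $\rho^\rho/(\rho-1)^{\rho-1}=1+L$. We show that precision $\sigma$ guarantees $(1+o(1))\sigma/\ln\rho^*$ steps, in every game and for all weights. The constant is sharp: just beyond this depth, a player may choose an eliminated strategy with probability close to one. With a common weight, by contrast, exponentially many steps are guaranteed. The same number marks a phase transition. If the weight of the player concerned at step $k$ is proportional to $\rho^{-k}$, then $K$ steps can require a precision of order $K$ when $1<\rho<\rho^*$, whereas order $\ln K$ suffices when $\rho=1$ or $\rho>\rho^*$. In particular, lengthening every player's memory can overturn the prediction of iterated dominance.

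**Keywords:** Stochastic adaptive learning; recency; heterogeneous learning rates; iterated dominance; logit choice

**JEL classification:** C72; C73; D83

## 1 Introduction

For rational players, a long chain of dominance arguments is more demanding than a short one, since each step calls for another order of knowledge about the others' rationality. Adaptive players seem to escape this difficulty. Each of them only has to notice that a strategy has been doing badly, and this looks no harder at the hundredth step than at the first.

Funai (2026) gives this view a precise form. His players adjust payoff assessments towards realised and foregone payoffs and choose by the logit rule. When the weights on new information vanish suitably and precisions are high, play in a dominance solvable game converges almost surely to a logit quantal response equilibrium (LQRE; McKelvey and Palfrey, 1995) near the surviving profile. He also shows that constant weights prevent almost sure convergence at fixed precision in non-trivial $2\times2$ games, and he stresses that heterogeneity among learners may matter.

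The failure of almost sure convergence does not say whether the surviving profile is still played most of the time. Nor does a result for a fixed game say how the required precision depends on the length of the elimination. In this paper, we ask how many steps of elimination players with a given precision can be trusted to carry out when they forget at different constant rates.

We determine the answer, including its leading constant. If all players forget at the same rate, the number of steps is exponential in the precision. If the rates are arbitrary, it is only linear. The reason is that a spell of deviations is prolonged by a player whose memory is comparable to the length of the spell. The longer spell is then picked up by a player with a longer memory, who would have ignored the original one. The largest sustainable growth factor per step is the number $\rho^*$ defined in the abstract.

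We also identify the heterogeneity that removes the problem. If memories grow along the elimination at a ratio above $\rho^*$, spells cannot keep up with them. The probability of a deviation is then bounded by a constant multiple of the total rate of mistakes, however long the elimination is. At every ratio strictly between 1 and $\rho^*$, this conclusion fails.

Section 2 sets out the model and Section 3 states the main result. Sections 4 and 5 treat similar weights and geometrically declining weights. Section 6 reviews related work and Section 7 concludes. The proofs are in the appendices.

## 2 Model

### 2.1 Base game

A finite normal form game $\mathcal G=(\mathcal I,S,\pi)$ is played in periods $n=0,1,2,\dots$. Fix $L>0$ throughout.

An *elimination of length $K$* is a sequence of product sets $S=S^0\supset S^1\supset\dots\supset S^K$ with the following property. Step $k$ removes $N_k\ge0$ strategies of a single player $i=i_k$, and for each removed strategy $t$ there is a mixed strategy $\alpha\in\Delta(S_i)$ such that

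$$
\pi_i(\alpha,s_{-i})-\pi_i(t,s_{-i})\ \ge\
\begin{cases}1&\text{if } s_{-i}\in S^{k-1}_{-i},\\ -L&\text{otherwise.}\end{cases}\tag{1}
$$

A player may appear at several steps. We write $N:=\sum_kN_k$ and assume $N\ge1$. Every iterated elimination of strictly dominated strategies satisfies (1) for some $L$, once payoffs are measured in units of the smallest dominance margin. We do not require $S^K$ to be a singleton.

### 2.2 Stochastic adaptive learning

Player $i$ holds an assessment $Q_{n,i,s_i}$ of each strategy $s_i$, with $\|Q_0\|_\infty\le M$ for some constant $M$. Conditionally on the past, players choose independently according to

$$
x_{n,i,s_i}=\frac{\exp(\sigma_iQ_{n,i,s_i})}{\sum_{t_i\in S_i}\exp(\sigma_iQ_{n,i,t_i})},\tag{2}
$$

where $\sigma_i>0$ is player $i$'s precision. If $\mathbf s_n$ is the realised profile, all assessments are updated by

$$
Q_{n+1,i,s_i}=Q_{n,i,s_i}+\lambda_i\big(\pi_i(s_i,\mathbf s_{n,-i})-Q_{n,i,s_i}\big),\tag{3}
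$$

where $\lambda_i\in(0,1)$ is her weight. We think of $1/\lambda_i$ as the length of her memory. These are the rules of Funai (2026, Section 6.1), except that weights may differ across players. We measure the long-run failure of the elimination by

$$
\mathrm{Err}:=\limsup_{n\to\infty}\mathbb P(\mathbf s_n\notin S^K).
$$

### 2.3 The critical ratio and the hierarchy game

Let $p:=1/(1+L)$. By (1), a removed strategy remains inferior as long as the earlier steps are violated with probability less than $p$.

For $r>1$, let $h(r):=r^r/(r-1)^{r-1}$. This function increases from 1 to infinity, and

$$
\max_{u\ge0}\,e^{-ru}(e^u-1)=\frac1{h(r)},\qquad\text{attained at }u=\ln\frac r{r-1}.\tag{4}
$$

The *critical ratio* $\rho^*$ is defined by $h(\rho^*)=1+L$. For example, $\rho^*=2$ when $L=3$.

Our lower bounds use the *hierarchy game* $\mathcal H_K$. Each player $k\in\{1,\dots,K\}$ works or shirks. Shirking pays 0. Working pays 1 if all players $j<k$ work, and $-L$ otherwise. Removing shirking for players $1,\dots,K$ in turn satisfies (1), with $N=K$. Only the profile at which everybody works survives.

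## 3 The main result

**Proposition 1.** *Let $\varepsilon>0$.*

*(i) For each $\rho>\rho^*$, there exists $C=C(L,\rho,\varepsilon)$ such that, for every game, every elimination of length $K$ and all weights, $\mathrm{Err}\le\varepsilon$ whenever*
$$\sigma_i\ge K\ln\rho+C\ln(2N)\quad\text{for each } i.$$

*(ii) For each $\rho\in(1,\rho^*)$, there exist $\overline\sigma$, $K_0$ and weights $\lambda_1\ge\lambda_2\ge\cdots$ with the following property. In $\mathcal H_K$ with $K\ge K_0$, if $\sigma_1\le K\ln\rho$ and $\sigma_k\ge\overline\sigma$ for $k\ge2$, then player $K$ shirks with probability at least $1-\varepsilon$ in every sufficiently late period.*

*Proof.* See Appendix B. □

Fix $\varepsilon\in(0,1/2)$ and let all players have precision $\sigma$. Let $K(\sigma)$ be the largest $K$ such that $\mathrm{Err}\le\varepsilon$ for all games, all weights and all eliminations of length $K$ that remove one strategy per step.

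**Corollary.** *As $\sigma\to\infty$,*
$$K(\sigma)=(1+o(1))\frac{\sigma}{\ln\rho^*}.$$

*Proof.* Apply both parts of Proposition 1 with $N=K$, and let $\rho$ approach $\rho^*$ from each side. □

The constant arises as follows. Suppose that the earlier steps are violated in periods $0,\dots,X-1$, and write a player's weight as $\lambda=1-e^{-\mu}$. In period $n\ge X$, this spell has total weight $e^{-\mu n}(e^{\mu X}-1)$ in her assessments, and she may deviate as long as this exceeds $p$. If her memory is very short, she recovers quickly. If it is very long, she never reacts. By (4), the worst intermediate memory keeps her deviating until period $\rho^*X$. One mistake of player 1, which has probability about $e^{-\sigma}$, can therefore spoil about $(\rho^*)^K$ periods.

The harder part is to show that nothing worse can happen. Counting spoiled periods is not enough, because deviations scattered with density just above $p$ can be multiplied in one step by almost $1+L$, which exceeds $\rho^*$. We instead measure a set of periods by a concave function of the lengths of its spells. By this measure, merging scattered spells produces no growth.

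Note that the LQRE gives no warning of the failure in (ii). Suppose that $Ne^{-\sigma/2}\le p/2$. By induction on the steps, in every LQRE each removed strategy earns at least $1/2$ less than the strategy dominating it, and so has probability at most $e^{-\sigma/2}$. At the common precision $K\ln\rho$, every LQRE of $\mathcal H_K$ is thus exponentially close to universal work, while the last adaptive player nearly always shirks.

## 4 Players with similar weights

The linear requirement in Proposition 1 is caused by heterogeneity, and not by forgetting as such. Let $\Lambda:=\max_i\lambda_i/\min_i\lambda_i$.

**Proposition 2.** *There exists $C=C(L)$ such that, for every game and every elimination of length $K$,*
$$\mathrm{Err}\le C\,\Lambda K^2N\exp\big(-\tfrac12\min_i\sigma_i\big).$$

*Proof.* See Appendix C. □

With a common weight, whatever its value, and one strategy removed per step, precision $\sigma$ guarantees a number of steps at least of order $e^{\sigma/6}$.

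## 5 Weights that decline along the elimination

One might expect it to help if players at later steps have longer memories, since they could then average out the mistakes of earlier players. Whether it does depends on the ratio at which memories grow.

**Proposition 3.**

*(i) Let $\rho>\rho^*$ and $b>0$. There exist $C,\gamma>0$, depending only on $L$, $\rho$ and $b$, such that for every game and every elimination with $\lambda_{i_k}\le b\rho^{-k}$ for each $k$,*
$$\mathrm{Err}\le C\sum_{k=1}^KN_k\,e^{-\gamma\sigma_{i_k}}.$$

*(ii) Let $1<\rho<\rho^*$ and $b\in(0,1]$, and let $\lambda_k=b\rho^{-k}$ in $\mathcal H_K$. There exists $\gamma>0$ such that, for each $\varepsilon>0$, there are $\overline\sigma$ and $K_0$ with the following property. If $K\ge K_0$, $\sigma_1\le\gamma K$ and $\sigma_k\ge\overline\sigma$ for $k\ge2$, then player $K$ shirks with probability at least $1-\varepsilon$ in every sufficiently late period.*

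*Proof.* See Appendix D. □

The constants in (i) do not depend on $K$, and the weights need not be monotone. Hence, above the critical ratio, the precisions $\sigma_k=\sigma_1+(2/\gamma)\ln k$ with $\sigma_1$ large serve hierarchies of every length. Below it, the mistakes of player 1 overturn every sufficiently long hierarchy, however precise the other players are.

For $\mathcal H_K$ with $\lambda_k=b\rho^{-k}$ and $b<1$, the common precision needed for $\mathrm{Err}\le\varepsilon$ has the following order.

| Growth of memory per step | Precision needed |
|---|---|
| $\rho=1$ | $\ln K$ |
| $1<\rho<\rho^*$ | $K$ |
| $\rho>\rho^*$ | $\ln K$ |

The upper bounds are Propositions 2, 1(i) and 3(i), respectively. Order $\ln K$ is always necessary: assessments eventually favour work by less than 2, so everybody works with probability at most $(1+e^{-2\sigma})^{-K}$. This also excludes $\sigma<\overline\sigma$ for large $K$, and Proposition 3(ii) then gives the lower bound in the middle row. Moving from the first row to the second lengthens every player's memory, yet raises the required precision exponentially.

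## 6 Brief literature review

Rules (2) and (3) are a discounted form of the stochastic fictitious play of Fudenberg and Kreps (1993). Cheung and Friedman (1997) estimate such discounting for individual subjects. Benaïm et al. (2009) and Williams (2018) analyse it in a fixed game, the latter through rare transitions between equilibria.

Elimination of iteratively dominated strategies is established by Milgrom and Roberts (1991) for adaptive learning and by Beggs (2005) for reinforcement learning. Recent results include Funai (2026) and Nisan and Zerah (2026), who treat a class of domination-avoiding learners. These results do not quantify the effect of persistent mistakes as the elimination becomes long.

The closest work on the length of the elimination is Wu et al. (2022). They show that approximate correlated equilibria with exponentially small error can miss the surviving profile, and that dual averaging can take exponentially long to reach it. The idea that each step multiplies a delay by a constant appears in their argument. Their delay is a transient, which they shorten by discounting history. Ours is permanent and is caused by unequal discounting, and we obtain its exact rate together with a matching guarantee for all games.

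The hierarchy game has the divide-and-conquer structure familiar from Winter (2004). The response of an exponential average with a threshold to a single pulse is known in circuit theory; see the exp-channels of Függer et al. (2014). Our measure of spells is a discrete Hausdorff content. Grouping errors into clusters on many scales is an idea from fault-tolerant computation (Gács, 2001; Durand et al., 2012), although we use no theorem from that literature.

## 7 Conclusion and discussion

Like rational players, adaptive players find long eliminations demanding. When they forget at arbitrary constant rates, each step costs asymptotically $\ln\rho^*$ units of precision in the worst case. The total cost becomes logarithmic if memories are similar, or if they grow along the elimination at a ratio above $\rho^*$.

Our lower bounds use many players with exponentially dispersed memories. Proposition 2 shows that such dispersion is necessary for a linear cost. We have not determined the second-order term of $K(\sigma)$, or the behaviour at $\rho=\rho^*$ in Proposition 3.

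## Appendix A Preliminary lemmas

In the appendices, $\lambda_k$ and $\sigma_k$ are the parameters of player $i_k$. Intervals are non-empty intervals of integers, $|A|$ is the cardinality of $A$, and $A+B$ is the set of sums. A *run* of $A$ is a maximal interval contained in $A$. Define

$$
y^\lambda_A(n):=\sum_{m\in A,\ m<n}\lambda(1-\lambda)^{n-1-m}.
$$

Each period contributes at most $\lambda$ to this sum, and the periods before $n-w$ contribute at most $e^{-\lambda w}$ in total.

Let $E_k$ be the set of periods in which a strategy removed at step $k$ is played. Put $U_0:=\emptyset$, $U_k:=E_1\cup\dots\cup E_k$ and $y_k:=y^{\lambda_k}_{U_{k-1}}$. Thus $\mathrm{Err}=\limsup_n\mathbb P(n\in U_K)$.

For $v\in(0,p)$, period $n$ is a *$v$-slip* if $n\in E_k$ and $y_k(n)\le v$ for some $k$. Let

$$
\delta(v):=2\sum_kN_k\,e^{-(1-v/p)\sigma_k}.
$$

**Lemma 1.** *There is a deterministic $n_0$ such that, for every finite $Z\subset[n_0,\infty)$, the probability that all periods of $Z$ are $v$-slips is at most $\delta(v)^{|Z|}$.*

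*Proof.* Let $t$ be removed at step $k$, and let $\alpha$ be as in (1). Solving (3) gives

$$
\sum_s\alpha_sQ_{n,i_k,s}-Q_{n,i_k,t}\ \ge\ 1-\frac{y_k(n)}p-(2M+1)(1-\lambda_k)^n.
$$

The largest assessment is at least the $\alpha$-average. By (2), for large $n$, the conditional probability of $t$ is therefore at most $2\exp(-\sigma_k(1-y_k(n)/p))$. Since $y_k(n)$ is determined by the past, period $n$ is a $v$-slip with conditional probability at most $\delta(v)$. Successive conditioning completes the proof. □

The next two lemmas are deterministic. Fix $r>1$ and $q\in(1/h(r),1)$. For finite $A$, define

$$
\Phi_\lambda(A):=A\cup\{n:y^\lambda_A(n)>q\}.
$$

**Lemma 2.** *There exists $c=c(r,q)\in(0,1)$ with the following property. Let $\lambda\in(0,1)$, and let $\mathcal J$ be a finite family of disjoint intervals with union $A$. Then $\Phi_\lambda(A)$ is covered by a finite family $\mathcal J'$ of disjoint intervals such that each $H\in\mathcal J'\setminus\mathcal J$ satisfies $|H|\ge c/\lambda$ and is of one of two kinds:*

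- *an extension: $H$ contains some $I\in\mathcal J$ with $|H|\le r(1+\lambda/c)|I|$;*
- *a merger: the members of $\mathcal J$ contained in $H$, apart from a longest one, have total length at least $c|H|$.*

*Proof.* Write $y=y_A^\lambda$, and set

$$
\zeta:=\tfrac12\big(q-1/h(r)\big),\qquad c:=\min\{1/h(r),\ \zeta^2(1-1/r)/4\}.
$$

Go through $\mathcal J$ from left to right, starting a new group at each interval $I$ with $y(\min I)\le\zeta$. The *territory* of a group extends from its first period until just before the next group, or indefinitely for the last group. If $G$ is the union of a group, then $y\le\zeta+y^\lambda_G$ on its territory.

We treat each territory separately. If it contains no point of $\Phi_\lambda(A)\setminus A$, we keep its intervals. Otherwise, let $I$ be a longest interval of the group, and put $X:=|I|$ and $Y:=|G|-X$.

*Case 1: $\lambda Y\le\zeta$.* Each point $n$ of $\Phi_\lambda(A)\setminus A$ in the territory satisfies $y^\lambda_I(n)>q-2\zeta=1/h(r)$. Hence $n>\max I$ and $\lambda X>1/h(r)\ge c$. Place $\min I$ at 0 and write $1-\lambda=e^{-\mu}$. By (4),

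$$
\frac1{h(r)}<y_I^\lambda(n)=e^{-\mu n}(e^{\mu X}-1)\le\frac{e^{\mu(rX-n)}}{h(r)},
$$

so $n<rX$. Let $H$ extend from $\min I$ to the last such $n$. Then

$$
c/\lambda\le|H|\le rX+1\le r(1+\lambda/c)X,
$$

so $H$ is an extension. Since $\max H\notin A$, every other interval of the group is either contained in $H$ or disjoint from it. We keep those that are disjoint from it.

*Case 2: $\lambda Y>\zeta$.* Replace the group by the smallest interval $H$ that contains the part of $\Phi_\lambda(A)$ in the territory. Then $|H|\ge Y>c/\lambda$.

The function $y$ decreases outside $A$. It exceeds $\zeta$ at the start of each interval of the group other than the first, and also at $\max H$ if this point is outside $A$. Hence $y>\zeta$ on $H\setminus A$, and $y$ falls by more than $\lambda\zeta$ in each such period. On the other hand, $y$ starts at or below $\zeta$, rises by at most 1 across $I$, and rises by at most $\lambda Y$ across the rest of $G$. Since $y\ge0$,

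$$
\lambda\zeta\,|H\setminus A|\le\zeta+1+\lambda Y\le3\lambda Y/\zeta .
$$

Thus $|H|\le X+4Y/\zeta^2$. If $|H|\le rX$, then $H$ is an extension. Otherwise $4Y/\zeta^2\ge(1-1/r)|H|$, and $H$ is a merger. □

Let $\beta:=\ln2/\ln(4/c)\in(0,1)$.

**Lemma 3.** *Let $X_1\ge X_2\ge\cdots$ be the lengths of the members of $\mathcal J$ contained in a merger $H$. There exists $t\ge2$ such that*

$$
|H|^\beta\le\sum_{j=1}^tX_j^\beta\qquad\text{and}\qquad\frac{|H|}{t-1}\le\frac8c\,X_t^2 .
$$

*Proof.* Put $\kappa:=c|H|/4$, so that $\sum_{j\ge2}X_j\ge4\kappa$. An index with $jX_j^2<\kappa$ satisfies $j<\kappa$. Such indices therefore have total length at most $\sum_{j<\kappa}\sqrt{\kappa/j}\le2\sqrt\kappa\sqrt\kappa=2\kappa$.

Hence the last index $t$ with $tX_t^2\ge\kappa$ exists, is at least 2, and satisfies $\sum_{j=2}^tX_j\ge2\kappa$. The second inequality follows from $t\le2(t-1)$.

Because the lengths are non-increasing, the even indices up to $t$ have total length at least $\kappa$, and so do the odd ones. Subadditivity of $X\mapsto X^\beta$ gives $\sum_{j\le t}X_j^\beta\ge2\kappa^\beta=|H|^\beta$. □

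The last lemma of this appendix yields both lower bounds.

**Lemma 4.** *Consider $\mathcal H_K$ with $\sigma_k\ge\overline\sigma$ for $k\ge2$. Let $1\le X_1\le\dots\le X_{K-1}<X_K$ be integers, and put $d_k:=X_k-X_{k-1}$ for $k\ge2$. Suppose that there are $g,B>0$ such that, whenever $d_k>0$,*

$$
\lambda_kX_{k-1}\le B\qquad\text{and}\qquad(1-\lambda_k)^{d_k-1}\big(1-(1-\lambda_k)^{X_{k-1}}\big)\ge p+2g.\tag{5}
$$

*Suppose also that $\xi:=2e^{-g\overline\sigma/p}\le1$. Then, in every sufficiently late period $n$, player $K$ works with probability at most*

$$
\exp\Big(-\frac{d_K}{X_1}\Big(\frac{e^{-\sigma_1}}3\Big)^{X_1}\Big)+\sum_{k:\,d_k>0}\big(2\xi^{g/B}\big)^{d_k}+\xi .\tag{6}
$$

*Proof.* In period $m$, player $k$'s assessment of working minus that of shirking is $1-y_k(m)/p+O((1-\lambda_k)^m)$. In late periods, therefore, player 1 shirks with conditional probability at least $e^{-\sigma_1}/3$. Player $k\ge2$ works with conditional probability at most $\xi$ whenever $y_k(m)\ge p+g$.

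Consider the dates $n-X_{K-1}-jX_1$ for integers $0\le j<d_K/X_1$. Let $\tau$ be the earliest of them from which player 1 shirks for $X_1$ consecutive periods. These blocks of periods are disjoint, so the first term of (6) bounds the probability that there is no such date.

Condition on the value of $\tau$, which is known at time $\tau+X_1$. Call $[\tau+X_{k-1},\tau+X_k)$ the *shift* of player $k\ge2$; it may be empty. The shift *succeeds* if she works in at most a fraction $g/B$ of its periods.

If all earlier shifts succeed, then $U_{k-1}$ misses at most $gX_{k-1}/B$ periods of $[\tau,\tau+X_{k-1})$. These periods have total weight at most $g$ for player $k$. By (5), $y_k\ge p+g$ throughout her shift. A union bound over its subsets shows that it then fails with conditional probability at most $2^{d_k}\xi^{gd_k/B}$.

Finally, $n$ lies in the shift of player $K$. If all earlier shifts succeed, she works in period $n$ with conditional probability at most $\xi$. □

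## Appendix B Proof of Proposition 1

### B.1 Part (i)

Choose constants with

$$
\rho^*<r<r_1<r_2<\rho,\qquad 1/h(r)<q<q'<p,\qquad 0<\eta\le q'-q,\qquad\rho^{1-\eta/p}\ge r_2 .
$$

Let $\Phi_\lambda$, $c$ and $\beta$ correspond to $r$ and $q$. If $C\ge1/(1-q'/p)$, the assumption on precisions gives

$$
\delta(\eta)\le r_2^{-K},\qquad\delta(q')\le\rho^{-(1-q'/p)K}.\tag{7}
$$

We show that (7) forces $\mathrm{Err}\to0$ as $K\to\infty$. All estimates in $K$ below are uniform over games and weights. This suffices, because an elimination shorter than a given $K_0$ can be padded with empty steps, at the cost of adding $K_0\ln\rho/\ln2$ to $C$.

For finite $A$, define its *size* by

$$
\|A\|:=\min_{\mathcal J}\Big(\sum_{I\in\mathcal J}|I|^\beta\Big)^{1/\beta},
$$

where $\mathcal J$ ranges over covers of $A$ by intervals. Size is monotone, and $|A|\le\|A\|$. The intervals of an optimal cover are disjoint and non-adjacent, and each contains a run of $A$.

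Let $\Psi(A)$ be the union of all intervals $I$ with $|A\cap I|\ge\eta|I|/4$. Both $\Phi_\lambda$ and $\Psi$ are monotone, and both enlarge $A$.

**Lemma 5.**

*(a) $\|\Phi_\lambda(A)\|\le r(1+\lambda/c)\|A\|$ and $\|\Psi(A)\|\le(8/\eta)\|A\|$.*

*(b) If $y_A^\lambda(n)>\eta/2$ for some $\lambda$, then $n\in\Psi(A)$.*

*(c) If all runs of $A$ have length at least $X$, then $\|A+[0,w]\|\le(1+w/X)\|A\|$. Moreover, all runs of $A+[0,w]$, $\Phi_\lambda(A)$ and $\Psi(A)$ have length at least $X$.*

*Proof.* (a) By monotonicity, we may replace $A$ by the union of an optimal cover. The first inequality then follows from Lemmas 2 and 3.

For the second, each run $H$ of $\Psi(A)$ is a union of intervals in which $A$ has density at least $\eta/4$. A minimal subfamily with the same union covers no point more than twice, so $|H|\le(8/\eta)|A\cap H|$. Raise this to the power $\beta$, use subadditivity, and sum over the runs.

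(b) The number $y^\lambda_A(n)$ is an average of the densities of $A$ in the intervals $[n-j,n)$, $j\ge1$, with weights $j\lambda^2(1-\lambda)^{j-1}$. One of these densities exceeds $\eta/2$, and the density in the corresponding interval $[n-j,n]$ exceeds $\eta/4$.

(c) For the inequality, lengthen each interval of an optimal cover by $w$. Each run of the three enlarged sets contains a run of $A$. For $\Phi_\lambda$, this holds because $y_A^\lambda$ decreases outside $A$. □

Put $\ell:=\ln(4/\eta)$ and $w_k:=\lceil\ell/\lambda_k\rceil$. Then $\lambda_kw_k\le2\ell$, and the periods before $n-w_k$ contribute at most $\eta/4$ to $y_k(n)$.

By the pigeonhole principle, there is $a=K^{3j}$ with $1\le j\le\lceil\sqrt K\rceil$ such that at most $\sqrt K$ steps satisfy $a<w_k\le aK^3$. Put

$$
m:=aK^3=e^{o(K)},\qquad R:=\lceil r_1^K\rceil ,
$$

so that $m<R$ for large $K$. Call step $k$ *short* if $w_k\le a$, *medium* if $a<w_k\le m$, *long* if $m<w_k\le R$, and *very long* if $w_k>R$.

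For a late interval $J$ of length $R$, let $J_k:=J+[-(K-k)R,0]$. We use two properties of $J$:

- $J$ is *regular* if $J_0$ contains at most $K$ $\eta$-slips, and no $m$ consecutive periods of $J_0$ contain more than $K$ $q'$-slips;
- $J$ is *$k$-quiet* if $y_j\le\eta$ throughout $J_0$ for every very long step $j\le k$.

Since $|J_0|=(K+1)R$, Lemma 1 and (7) show that $J$ is irregular with probability at most

$$
\theta:=\big(|J_0|\,\delta(\eta)\big)^K+|J_0|\big(m\,\delta(q')\big)^K\le e^{-\kappa K^2}\tag{8}
$$

for some constant $\kappa>0$ and all large $K$.

**Lemma 6.** *Let $K$ be large, and let $J$ be regular and $k$-quiet. Then $|U_k\cap J|\le r^Ke^{o(K)}=o(R)$. If, in addition, $J_0$ contains no $\eta$-slip, then $U_k\cap J=\emptyset$.*

*Proof.* Let $T$ and $T'$ be the sets of $\eta$-slips and $q'$-slips in $J_0$, respectively. Define increasing sets by $V_0:=T+[0,Ka]$ and

$$
V_j:=\begin{cases}
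V_{j-1}+[0,a]&\text{if step } j \text{ is short},\\
\Psi\big(\Psi(V_{j-1})+[0,Ka]\big)&\text{if it is medium},\\
\Phi_{\lambda_j}(V_{j-1})&\text{if it is long},\\
V_{j-1}&\text{if it is very long}.
\end{cases}
$$

We show by induction on $j\le k$ that

$$
U_j\cap J_j\subset V_j\cup\big(T'+[0,ja]\big)\qquad\text{and}\qquad U_j\cap J_j\subset\Psi(V_j)+[0,ja].\tag{9}
$$

This is trivial for $j=0$. For $j\ge1$, it is enough to consider $n\in E_j\cap J_j$. If $y_j(n)\le\eta$, then $n\in T\subset V_j$.

Suppose that $y_j(n)>\eta$. By quietness, step $j$ is not very long, so $[n-w_j,n)\subset J_{j-1}$. Hence $A:=U_{j-1}\cap J_{j-1}$ meets $[n-w_j,n)$, and $y_A^{\lambda_j}(n)\ge y_j(n)-\eta/4$.

If the step is short, then $n\in A+[0,a]$, and both inclusions follow from the induction hypothesis.

If the step is medium, then $n\in\Psi(A)$ by Lemma 5(b). The second inclusion for $j-1$ gives $\Psi(A)\subset V_j$.

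If the step is long, let $D:=T'+[0,Ka]$. By regularity, any $m$ consecutive periods contain at most $2K(Ka+1)\le4m/K$ points of $D$. Splitting the past into blocks of length $m$ gives, for large $K$,

$$
y_D^{\lambda_j}(n)\le\frac{4m}K\cdot\frac{\lambda_j}{1-e^{-\lambda_jm}}\le\frac{4(1+\lambda_jm)}K\le\frac{4(1+2\ell)}K\le\frac\eta4 .
$$

The first inclusion for $j-1$ now yields $y^{\lambda_j}_{V_{j-1}}(n)\ge y_j(n)-\eta/2>\eta/2$. Thus $n\in\Psi(V_{j-1})$, which proves the second inclusion. Moreover, either $n\in T'$ or $y_j(n)>q'$. In the latter case $y^{\lambda_j}_{V_{j-1}}(n)>q$, so $n\in V_j$. This proves (9).

Regularity gives $\|V_0\|\le K^{1/\beta}(Ka+1)=e^{o(K)}$. By Lemma 5, all runs of every $V_j$ have length at least $Ka$. The size is multiplied by at most $1+1/K$ at a short step, by at most $2(8/\eta)^2$ at a medium step, and by at most $r(1+2\ell/(cK^3))$ at a long step. Since there are at most $\sqrt K$ medium steps, $\|V_k\|\le r^Ke^{o(K)}$.

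The second inclusion in (9) gives $|U_k\cap J|\le(16/\eta)\|V_k\|$. If $T$ is empty, so is $V_k$. □

It remains to control the very long steps. Let $u_k$ be the upper limit, as $\min J\to\infty$, of the probability that $J$ is not $k$-quiet. Then $u_0=0$, and $u_k=u_{k-1}$ unless step $k$ is very long.

Let step $k$ be very long. Partition time into cells of length $R$, and call a cell *bad* unless it is regular and $(k-1)$-quiet. Suppose that $y_k(n)>\eta$ for some $n\in J_0$. Then

$$
|U_{k-1}\cap[n-w_k,n)|\ge\frac\eta{2\lambda_k}\ge\frac{\eta w_k}{4\ell}.
$$

This window meets at most $3w_k/R$ cells. By Lemma 6, for large $K$, the cells that are not bad account for at most $\eta w_k/(8\ell)$ of these periods. The window therefore meets at least $\eta w_k/(8\ell R)$ bad cells.

All these cells meet $J_0+[-w_k,0]$, and at most $(K+4)w_k/R$ cells do so. Markov's inequality gives

$$
u_k\le u_{k-1}+\frac{8\ell(K+4)}\eta\,(\theta+u_{k-1}).
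$$

Iterating and using (8), we obtain

$$
\theta+u_K\le\Big(1+\frac{8\ell(K+4)}\eta\Big)^Ke^{-\kappa K^2}\longrightarrow0 .
$$

Finally, take $J$ to contain the period under consideration. The last statement of Lemma 6, together with Lemma 1 and (7), gives

$$
\mathrm{Err}\le\theta+u_K+(K+1)R\,r_2^{-K}\longrightarrow0 .\qquad\square
$$

### B.2 Part (ii)

Choose $r\in(\rho,\rho^*)$ and put $u:=\ln(r/(r-1))$. Let $X_1:=1$ and, for $k\ge2$,

$$
X_k:=\lceil rX_{k-1}\rceil,\qquad\lambda_k:=1-e^{-u/X_{k-1}} .
$$

Set $\lambda_1:=\lambda_2$. Then $\lambda_kX_{k-1}\le u$ and $d_k-1<(r-1)X_{k-1}$. By (4), the second expression in (5) is at least

$$
e^{-(r-1)u}(1-e^{-u})=1/h(r)>p .
$$

Lemma 4 thus applies with $g$ and $B$ independent of $K$.

Since $d_k\ge\max\{1,(r-1)r^{k-2}\}$, the last two terms of (6) sum to at most $\varepsilon/2$ for large $\overline\sigma$, uniformly in $K$. If $\sigma_1\le K\ln\rho$, the first term is at most $\exp(-(r-1)r^{K-2}\rho^{-K}/3)$, which tends to zero. □

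## Appendix C Proof of Proposition 2

Here a slip means a $(p/2)$-slip, and $\delta:=\delta(p/2)$. Put $\ell:=\ln(4/p)$, $w_k:=\lceil\ell/\lambda_k\rceil$ and $w:=\max_kw_k$. Fix a late period $n$.

Suppose that, for all $k$ and all $m\in[n-Kw,n]$, the window $[m-w_k,m)$ contains at most $p/(4\lambda_k)$ slips. We claim that every period of $U_k\cap[n-(K-k)w,n]$ is then a slip. Indeed, if this holds for $k-1$, then $y_k\le p/4+p/4$ on $[n-(K-k)w,n]$, so it holds for $k$. In particular, $n\in U_K$ only if $n$ is a slip.

For each $k$, there is a family of at most $Kw/w_k+1\le2(K+1)\Lambda$ intervals of length $2w_k$ such that each of the windows above lies in one of them. By Lemma 1 and Markov's inequality, each such interval contains more than $p/(4\lambda_k)$ slips with probability at most $8\lambda_kw_k\delta/p\le16\ell\delta/p$. Therefore

$$
\mathrm{Err}\le\delta\big(1+32\ell K(K+1)\Lambda/p\big).
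$$

Since $\delta\le2N\exp(-\min_i\sigma_i/2)$, the result follows. □

## Appendix D Proof of Proposition 3

### D.1 Part (i)

Choose $r\in(\rho^*,\rho)$ and $q\in(1/h(r),p)$, with the corresponding $c$ and $\beta$. Put $\gamma:=1-q/p$ and $\delta:=\delta(q)$. We show that $\mathrm{Err}\le C\delta$. All constants depend only on $L$, $\rho$ and $b$.

Fix a period $n$. Let $\mathcal J_0$ consist of the $q$-slips in $[0,n]$, regarded as intervals of length one. Obtain $\mathcal J_k$ from $\mathcal J_{k-1}$ by Lemma 2 with weight $\lambda_k$. A period of $E_k$ either is a $q$-slip or has $y_k>q$. By induction, $\mathcal J_k$ covers $U_k\cap[0,n]$.

We attach to each interval a non-empty set of slips inside it, called its *core*:

- a member of $\mathcal J_0$ is its own core;
- an unchanged interval keeps its core;
- an extension inherits the core of the interval that it extends;
- the core of a merger is the union of the cores of the $t$ intervals selected in Lemma 3.

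**Lemma 7.** *There are constants $B,\nu\ge1$ such that every interval $H$ whose core has $z$ elements satisfies $|H|\le Bz^\nu$.*

*Proof.* By Lemmas 2 and 3 and induction, each $H\in\mathcal J_k$ satisfies

$$
|H|\le z^{1/\beta}\prod_{j\le k}r(1+\lambda_j/c)\le\Pi\,r^kz^{1/\beta},\qquad\Pi:=\prod_{j\ge1}(1+b\rho^{-j}/c)<\infty .
$$

If $H$ is created at step $k\ge1$, then also $|H|\ge c/\lambda_k\ge c\rho^k/b$. Hence $r^k\le(b|H|/c)^\omega$, where $\omega:=\ln r/\ln\rho<1$. It follows that $|H|^{1-\omega}\le\Pi(b/c)^\omega z^{1/\beta}$. Members of $\mathcal J_0$ satisfy the claim trivially. □

For $Z=\{n_1<\dots<n_z\}$, define $\Gamma(Z):=\sum_{j<z}\ln(n_{j+1}-n_j)$.

**Lemma 8.** *There is a constant $D$ such that every core $Z$ with $z$ elements satisfies $\Gamma(Z)\le D(z-\sqrt z)$.*

*Proof.* Choose $D$ so that $\ln(8B^2z^{2\nu}/c)\le D\sqrt z/2$ for all $z\ge1$. The claim holds for singletons, so by induction we need only consider a merger $H$. Let its core be $Z=Z_1\cup\dots\cup Z_t$, and put $z_j:=|Z_j|$ and $\underline z:=\min_jz_j$.

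The sets $Z_j$ lie in disjoint intervals. The consecutive differences of $Z$ are therefore those within the $Z_j$, together with $t-1$ new ones whose sum is at most $|H|$. The shortest selected interval has length $X_t\le B\underline z^{\,\nu}$ by Lemma 7. Concavity of the logarithm and Lemma 3 give

$$
\Gamma(Z)-\sum_j\Gamma(Z_j)\le(t-1)\ln\frac{|H|}{t-1}\le(t-1)\frac{D\sqrt{\underline z}}2 .
$$

Repeated use of $\sqrt{u+v}\le\sqrt u+\sqrt v-\frac12\sqrt{\min\{u,v\}}$ gives

$$
\sqrt z\le\sum_j\sqrt{z_j}-(t-1)\frac{\sqrt{\underline z}}2 .
$$

These two inequalities and the induction hypothesis prove the claim. □

We now count the possible cores. A set with $z$ elements and a given minimum is determined by its consecutive differences $g_1,\dots,g_{z-1}$. If $\Gamma\le Dz$, then $\prod_jg_j^{-2}\ge e^{-2Dz}$. The sum of $\prod_jg_j^{-2}$ over all sequences of $z-1$ positive integers is at most $2^z$. Hence there are at most $(2e^{2D})^z$ such sets.

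If $n\in U_K$, then $n$ lies in a member of $\mathcal J_K$. If its core has $z$ elements, Lemma 7 leaves at most $Bz^\nu$ possibilities for the minimum of that core.

Suppose that $4e^{2D}\delta\le1$. A set of $z$ periods consists of slips with probability at most $\delta^z$ if it lies in $[n_0,\infty)$, and at most $\delta^{z-n_0}$ otherwise. The second case is relevant only if $Bz^\nu>n-n_0$. Thus

$$
\mathbb P(n\in U_K)\le\sum_{z\ge1}Bz^\nu(2e^{2D}\delta)^z+\delta^{-n_0}\sum_{z:\ Bz^\nu>n-n_0}Bz^\nu(2e^{2D}\delta)^z .
$$

The first sum is at most $C\delta$, and the second term tends to zero as $n\to\infty$. If $4e^{2D}\delta>1$, the bound $\mathrm{Err}\le C\delta$ is trivial for $C\ge4e^{2D}$. □

### D.2 Part (ii)

Put $u:=\ln(\rho/(\rho-1))$. For a large integer $j$, define

$$
X_k:=\big\lceil u/\lambda_{\max\{k,j\}+1}\big\rceil ,
$$

where $\lambda_k=b\rho^{-k}$ for all $k\ge1$. Then $d_k=0$ for $k\le j$. As $j\to\infty$, uniformly over $k>j$, we have $\lambda_k\to0$, $\lambda_kX_{k-1}\to u$ and $\lambda_kd_k\to(\rho-1)u$. The second expression in (5) therefore tends to

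$$
e^{-(\rho-1)u}(1-e^{-u})=1/h(\rho)>p .
$$

We can thus fix $j$, $g$ and $B$, independently of $K$ and $\varepsilon$, so that (5) holds and $d_k\ge\kappa\rho^k$ for all $k>j$ and some $\kappa>0$.

For large $\overline\sigma$, the last two terms of (6) sum to at most $\varepsilon/2$, uniformly in $K$. Set $\gamma:=\ln\rho/(2X_1)$. If $\sigma_1\le\gamma K$, the first term of (6) is at most

$$
\exp\big(-\kappa\,3^{-X_1}\rho^{K/2}/X_1\big),
$$

which tends to zero as $K\to\infty$. □
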